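# Generic self-calibration of an array of seven accelerometers, with application to measuring angular speed from uncalibrated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-axis accelerometers fixed to a rigid body, when neither the motion of the body nor the position, orientation, gain or bias of any sensor is known. We prove that, for a generic array of at least seven sensors and a generic smooth motion, the readings over a time interval determine both the array and the motion. The only ambiguities are the choice of body frame, one signed scale factor, and a constant offset in the translational acceleration. In particular, the angular speed is determined exactly. Six sensors never suffice. Among arrays of triaxial sensors with independent axes, the same conclusion holds for generic motions if and only if the sensors are not collinear. Generically, and under a priori bounds, the reconstruction error is at most proportional to the $L^2$ norm of the noise.

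## 1. Introduction

The rotation of a rigid body can be inferred from accelerometers attached to it at several points. Most methods for doing so take the placement of the sensors as given. This paper asks whether the readings already contain that information.

Let $\omega$ be the angular velocity in the body frame, and let $W=\widehat\omega$ be the skew-symmetric matrix with $Wx=\omega\times x$. Let $a$ be the acceleration of the body's origin less gravity, also in the body frame. A single-axis accelerometer at $x_i\in\mathbb R^3$ reads

$$
y_i=u_i\cdot\big(a+(W'+W^2)x_i\big)+b_i,\qquad i=1,\dots,m. \tag{$\mathbb I$}
$$

The direction of $u_i\in\mathbb R^3$ is the sensing axis, its length is the gain, and $b_i\in\mathbb R$ is the bias. Problem $\mathbb I$ is to recover the constants $u_i,x_i,b_i$ and the functions $a,\omega$ from the functions $y_1,\dots,y_m$ alone.

Our main result, Theorem 2, is that Problem $\mathbb I$ generically has a unique solution, up to its evident symmetries, exactly when $m\ge7$. The uniqueness is global: competing solutions need not be generic or close to the true one. A rigid body has six degrees of freedom, so one redundant channel calibrates the whole array. Theorem 3 treats triaxial sensors with no genericity assumption on the array, and Theorem 4 gives stability under noise.

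Sensor counts have been studied for arrays of known geometry. Six suitably placed sensors yield a differential equation for $\omega$, whose initial value must be supplied [3, 4]. Counts of nine [5] and twelve [6] have been given for determining $\omega$ under other requirements. Three non-collinear triaxial sensors appear in the identifiability condition of [7], which also requires a gyroscope.

The closest work on unknown geometry is that of Schopp, Graf, Burgard and Manoli [8], who estimate the sensor poses and the motion jointly by iterative optimization. They report that grouping the sensors into triads and coupling successive samples removes the ambiguity of the fit. Theorem 3 gives a proof of such uniqueness with the exact geometric condition, and Theorem 2 shows that triads are not needed. Related calibration methods [9, 10] use gyroscopes as well. We know of no earlier global uniqueness theorem or sharp sensor count for Problem $\mathbb I$.

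The proof borrows three ideas. Reducing equality of outputs to a change of state variables is the similarity transformation approach to identifiability [11]. The dimension count over several time instances follows Sontag [12]. The central step adapts Connelly's argument that a generic bar framework shares its stresses with every framework having the same edge lengths [13].

The results are stated in §2 and proved in §3, with four supporting lemmas proved in Appendix A. Examples are given in §4, the application in §5, and closing remarks in §6.

### 1.1. Motivating application

The angular speed of the head during an impact is used to assess the risk of brain injury. The $\sqrt{\mathrm{AO}}$-algorithm [2] obtains it from four triaxial accelerometers by forming $W^2$ and extracting a skew-symmetric square root. With real data the computed matrix is usually not such a square. Wan, Grossman-Ponemon and Kesari [1] attribute this to noise and to imprecise sensor positions and orientations, and they construct the nearest matrix that is such a square.

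That projection does not correct the assumed geometry, which in [1] comes from the design of a printed sensor holder. For sensors worn on the body, no such design may be available. We show that the structure used in [1] also determines the geometry: the symmetric part of $W'+W^2$ is the square of a skew-symmetric matrix whose derivative is the skew part.

## 2. Preliminaries and main results

### 2.1. Definitions and notation

**Arrays and motions.** An *array* is a point $A=(u_i,x_i,b_i)_{i=1}^m$ of $\mathcal C_m=\mathbb R^{7m}$. The linear subspace $\mathcal T_k\subset\mathcal C_{3k}$ consists of the arrays whose sensors form $k$ consecutive *triads*, each with a common position. A *motion* is a smooth map $(a,\omega):[0,T]\to\mathbb R^6$, where $T>0$ is arbitrary. An array and a motion form a *pair* $\xi=(A,a,\omega)$, whose *record* $y[\xi]$ is given by ($\mathbb I$).

**Matrices.** Let $\mathcal M_3$ be the space of real $3\times3$ matrices with the Frobenius inner product. For $M\in\mathcal M_3$ put

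$$
p[M]=(M_{32}-M_{23},\,M_{13}-M_{31},\,M_{21}-M_{12}),\qquad q[M]=\tfrac12(M+M^{\mathsf T})-\mathrm{Tr}[M]\,I. \tag{1}
$$

The vector $p$ and the symmetric matrix $q$ are linear coordinates on $\mathcal M_3$, since $M=q-\frac12\mathrm{Tr}[q]I+\frac12\widehat p$. With $p_i=p[u_ix_i^{\mathsf T}]=x_i\times u_i$ and $q_i=q[u_ix_i^{\mathsf T}]$, equation ($\mathbb I$) becomes

$$
y_i=u_i\cdot a+p_i\cdot\omega'+\omega^{\mathsf T}q_i\,\omega+b_i. \tag{2}
$$

An array is *feasible* if the vectors $(u_i,p_i)$ span $\mathbb R^6$. In that case

$$
(a,\omega')=L\,\big(y_i-b_i-\omega^{\mathsf T}q_i\,\omega\big)_{i=1}^m, \tag{3}
$$

where $L$ is the Moore–Penrose inverse of the matrix with rows $(u_i,p_i)$.

**Genericity.** Fix any $N=7m+1$ distinct times $\tau_1,\dots,\tau_N$ in $[0,T]$. The *jet* of a motion at time $\tau$ is

$$
j[\tau]=(a,a',a'',a''',\omega,\omega',\dots,\omega^{(4)})[\tau]\in\mathbb R^{27}.
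$$

Put $\mathbf j=(j[\tau_1],\dots,j[\tau_N])$. A statement holds for *generic* arrays, motions or pairs if it holds off the zero set of some nonzero polynomial in $A$, $\mathbf j$ or $(A,\mathbf j)$, respectively. By Hermite interpolation, $\mathbf j$ is a surjective linear function of the motion. Hence generic motions form an open dense subset of $C^\infty$.

### 2.2. Identifiability of an uncalibrated array

For $O\in SO(3)$, $\lambda\in\mathbb R\setminus\{0\}$ and $x_0,\beta\in\mathbb R^3$, the record is unchanged by

$$
\begin{gathered}
\tilde u_i=\lambda^{-1}Ou_i,\qquad \tilde x_i=\lambda O(x_i+x_0),\qquad \tilde b_i=b_i+u_i\cdot\beta,\\
\tilde\omega=O\omega,\qquad \tilde a=\lambda O\big(a-(W'+W^2)x_0-\beta\big).
\end{gathered} \tag{4}
$$

These maps form a ten-dimensional group $\mathcal E$. It acts on arrays, on pairs, and on the data $(A,\mathbf j)$. It preserves $\mathcal T_k$ and the angular speed $|\omega|$.

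**Definition 1.** Two pairs are *equivalent* if they are related by (4). Let $\mathcal C$ be $\mathcal C_m$ or $\mathcal T_k$. A pair with array in $\mathcal C$ is *identifiable in $\mathcal C$* if it is equivalent to every pair that has its array in $\mathcal C$ and the same record.

**Theorem 2.**
*(i) If $m\ge7$, a generic pair is identifiable in $\mathcal C_m$.*

*(ii) If $m\le6$, no pair is identifiable in $\mathcal C_m$. Indeed, every record is produced by pairs with any prescribed value of $\omega[0]$.*

**Theorem 3.** *Let $A\in\mathcal T_k$, and suppose that the three vectors $u_i$ of each triad are linearly independent. If the positions of the triads are not collinear, then $(A,a,\omega)$ is identifiable in $\mathcal T_k$ for generic motions. If they are collinear, it is identifiable for no motion.*

For the stability result we allow rough motions. Let $\mathcal B=\mathcal C\times L^2(0,T;\mathbb R^3)\times H^1(0,T;\mathbb R^3)$, with norm $\|\xi\|=|A|+\|a\|_{L^2}+\|\omega\|_{H^1}$.

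**Theorem 4.** *Let $\mathcal C=\mathcal C_m$ with $m\ge7$, or $\mathcal C=\mathcal T_k$ with $k\ge3$. A generic pair $\xi$ with array in $\mathcal C$ has the following property. For every compact set $K\subset\mathcal C$ of feasible arrays and every $R>0$, there is a constant $C$ such that each $\tilde\xi\in\mathcal B$ with $\tilde A\in K$ and $\|\tilde\omega\|_\infty\le R$ is equivalent to some $\xi^\star$ with*

$$
\|\xi^\star-\xi\|\le C\,\big\|y[\tilde\xi]-y[\xi]\big\|_{L^2}.
$$

## 3. Proofs

### 3.1. Supporting results

**Standard facts.** We use the following properties of semialgebraic sets [14, Chapters 2 and 9].

- Projections of semialgebraic sets are semialgebraic and do not have larger dimension.
- A set with base of dimension $d_1$ and fibers of dimension at most $d_2$ has dimension at most $d_1+d_2$.
- A semialgebraic subset of $\mathbb R^d$ with empty interior has dimension less than $d$ and lies in the zero set of a nonzero polynomial.
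- If the projection of a semialgebraic set has nonempty interior, the projection has a smooth section over some nonempty open set.

Vectors in $\mathbb R^3$ are in *general position* if any three are independent. We often use the following fact, whose second part follows from the first column by column.

**(E)** A matrix with four eigenvectors in general position is scalar. If $\Gamma:\mathbb R^3\to\mathcal M_3$ is linear and $\Gamma[u_i]=u_iv_i^{\mathsf T}$ for four vectors $u_i$ in general position, then $\Gamma[u]=uv^{\mathsf T}$ for a fixed $v$.

**Linear changes of angular velocity.** For invertible $S$, define a linear automorphism $\Phi_S$ of $\mathcal M_3$ by

$$
p[\Phi_SM]=S\,p[M],\qquad q[\Phi_SM]=S\,q[M]\,S^{\mathsf T}.
$$

Then $\Phi_S\Phi_{S'}=\Phi_{SS'}$, and for $O\in SO(3)$ and $s\ne0$,

$$
\Phi_OM=OMO^{\mathsf T},\qquad \Phi_{sI}M=\tfrac12(s^2+s)M+\tfrac12(s^2-s)M^{\mathsf T}. \tag{5}
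$$

For a unit vector $e$, put $S_{s,e}=sI+(1-s)ee^{\mathsf T}$ and $E_{s,e}=sI+(s^2-s)ee^{\mathsf T}$. Evaluating (1) in a right-handed orthonormal basis with third vector $e$ gives, for $S=S_{s,e}$,

$$
\begin{aligned}
\Phi_S[ue^{\mathsf T}]&=E_{s,e}u\,e^{\mathsf T},\\
\Phi_S[ux^{\mathsf T}]\,e&=(x\cdot e)E_{s,e}u+\tfrac12(s^2-1)\big(u\cdot x-(u\cdot e)(x\cdot e)\big)e.
\end{aligned} \tag{6}
$$

**Sensors as points of a manifold.** Represent sensor $i$ by $z_i=(u_i,u_ix_i^{\mathsf T})$ in the twelve-dimensional space $\mathbb R^3\times\mathcal M_3$. The set $\mathcal V=\{(u,ux^{\mathsf T}):u\ne0\}$ is a six-dimensional manifold, with tangent spaces

$$
T_z\mathcal V=\{(v,\;vx^{\mathsf T}+uw^{\mathsf T}):v,w\in\mathbb R^3\}. \tag{7}
$$

Let $\mathcal G$ be the 45-dimensional group of linear maps

$$
\gamma:(u,M)\mapsto(Gu,\;\Phi_SM+\Gamma[u]),
$$

where $G$ and $S$ are invertible and $\Gamma:\mathbb R^3\to\mathcal M_3$ is linear. The relations $\tilde z_i=\gamma z_i$ read

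$$
\tilde u_i=Gu_i,\qquad Gu_i\,\tilde x_i^{\mathsf T}=\Phi_S[u_ix_i^{\mathsf T}]+\Gamma[u_i]. \tag{8}
$$

The maps (4) induce the seven-dimensional subgroup $\mathcal H$ of maps $(u,M)\mapsto(\lambda^{-1}Ou,\;O(M+ux_0^{\mathsf T})O^{\mathsf T})$. It preserves $\mathcal V$. By polar decomposition, composing $\gamma$ on the left with an element of $\mathcal H$ makes $S$ or $-S$ symmetric positive definite. We then call $\gamma$ *normalized*.

**Definition 5.** Let $A$ be an array with all $u_i\ne0$.

- $A$ is *regular* if it is feasible and some $c\in\mathbb R^m$ has $\sum c_i(u_i,p_i)=0$ with $\sum c_iq_i$ invertible.
- $A$ is *rigid in $\mathcal C$* if (8), with $\tilde A\in\mathcal C$ and $\gamma\in\mathcal G$, forces $\gamma\in\mathcal H$.
- A *stress* of $A$ is a tuple $(\sigma_i)$ of linear functionals on $\mathbb R^3\times\mathcal M_3$ such that $\sigma_i$ vanishes on $T_{z_i}\mathcal V$, and $\sum_i\sigma_i[\eta z_i]=0$ for every $\eta$ in the Lie algebra of $\mathcal G$.

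The last condition is automatic on the Lie algebra of $\mathcal H$. Hence the stresses form a space of dimension at least

$$
6m-(45-7)=6m-38. \tag{9}
$$

Write a jet as $j=(a_0,\dots,a_3,\omega_0,\dots,\omega_4)$. By (2), the vector $(y,y',y'',y''')$ is a polynomial function $Y[A,j]$. Define $\mathcal Y$ on $\mathcal C\times\mathbb R^{27N}$ by $\mathcal Y[A,\mathbf j]=(Y[A,j_r])_{r=1}^N$.

The first two lemmas reduce identifiability to rigidity. The last two are used to prove rigidity.

**Lemma 6.** *Let $A$ be regular and let $\tilde A$ be any array. Suppose that a smooth map $j\mapsto\tilde j$, defined on a nonempty open subset of $\mathbb R^{27}$, satisfies $Y[\tilde A,\tilde j]=Y[A,j]$. Then (8) holds for some $\gamma\in\mathcal G$, and $\tilde b_i=b_i+u_i\cdot\beta$ for some $\beta$. Moreover, $\tilde\omega_0=S^{-\mathsf T}\omega_0$ on a nonempty open subset.*

**Lemma 7.** *Let $A\in\mathcal C$ be regular and rigid in $\mathcal C$. For generic $\mathbf j$, the fiber of $\mathcal Y$ through $(A,\mathbf j)$ is a single orbit of $\mathcal E$. Whenever this is so, every pair with data $(A,\mathbf j)$ is identifiable in $\mathcal C$.*

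**Lemma 8.** *Let $\gamma$ be normalized and let $u_1,\dots,u_7$ be in general position. Suppose that*

$$
\Phi_S[u_iw_i^{\mathsf T}]=Gu_i\,\tilde w_i^{\mathsf T},\qquad w_i\ne0,\qquad i=1,\dots,7. \tag{10}
$$

*Then one of the following holds.*

*(a) $S$ and $G$ are scalar matrices.*

*(b) $S=-I$.*

*(c) $S=S_{s,e}$ with $s>0$ and $s\ne1$, the matrix $G$ is a multiple of $E_{s,e}$, and $w_i\parallel e$ for at least six indices.*

**Lemma 9.** *A generic array in $\mathcal C_7$ has the following properties.*

*(a) The $u_i$ are in general position, and no nonzero quadratic form vanishes on all of them.*

*(b) The array is regular.*

*(c) A stress with $\sigma_i=0$ for some $i$ is zero.*

*(d) If $F\in\mathcal M_3$, a linear map $\Gamma$ and vectors $v_i$ satisfy $Fx_iu_i^{\mathsf T}+\Gamma[u_i]=u_iv_i^{\mathsf T}$ for all $i$, then $F=0$.*

*(e) There are no unit vector $e$ and vector $\beta$ such that $u_i\cdot x_i-(u_i\cdot e)(x_i\cdot e)=u_i\cdot\beta$ for six indices with $u_i\nparallel e$.*

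**A family of six-sensor arrays.** Let $\nu_1,\dots,\nu_4$ be $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. For an invertible diagonal matrix $\Delta$, put

$$
u_{kl}=\nu_k\times\nu_l,\qquad x_{kl}=\Delta(\nu_k+\nu_l).
$$

Let $A_\Delta$ consist of the six sensors with $k<l$, with zero biases. Since $\sum\nu_l=0$ and $\sum\nu_l\nu_l^{\mathsf T}=4I$,

$$
\sum_lu_{kl}=0,\qquad X_k:=\sum_lu_{kl}x_{kl}^{\mathsf T}=4\,\widehat\nu_k\Delta. \tag{11}
$$

The array $A_I$ is the cube configuration of [3].

### 3.2. Proof of Theorem 2

Steps 1–5 show that a generic array in $\mathcal C_7$ is rigid.

1. Suppose not. The non-rigid arrays form a semialgebraic set, which then has nonempty interior. On some open set of arrays we can therefore choose $\gamma\in\mathcal G\setminus\mathcal H$, depending smoothly on the array, such that all $\tilde z_i=\gamma z_i$ lie in $\mathcal V$. Fix an array $A$ in this open set with the properties of Lemma 9.

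2. Let $(\tilde\sigma_i)$ be a stress of the image array, and put $\sigma_i=\tilde\sigma_i\circ\gamma$. We claim that $(\sigma_i)$ is a stress of $A$. Differentiating $\tilde z_i=\gamma z_i$ along arbitrary variations $\delta z_i\in T_{z_i}\mathcal V$ gives
$$
\delta\tilde z_i=(\delta\gamma\,\gamma^{-1})\tilde z_i+\gamma\,\delta z_i .
$$
Apply $\tilde\sigma_i$ and sum over $i$. The left side and the first term on the right contribute zero, so $\sum\sigma_i[\delta z_i]=0$. The variations are independent, and hence each $\sigma_i$ vanishes on $T_{z_i}\mathcal V$. For $\eta$ in the Lie algebra of $\mathcal G$ we also have
$$
\sum_i\sigma_i[\eta z_i]=\sum_i\tilde\sigma_i[\gamma\eta\gamma^{-1}\tilde z_i]=0,
$$
which proves the claim.

3. By (9), Step 2 produces a space of stresses of dimension at least four. By Lemma 9(c), their $i$th components also span at least four dimensions, for each $i$. These components vanish on both $T_{z_i}\mathcal V$ and $\gamma^{-1}T_{\tilde z_i}\mathcal V$. The two six-dimensional spaces therefore lie in a common space of dimension at most eight, and they meet in dimension at least four.

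   The intersection thus contains a nonzero vector whose $\mathbb R^3$ component vanishes. By (7), this vector is $(0,u_iw_i^{\mathsf T})$ and its image under $\gamma$ is $(0,Gu_i\tilde w_i^{\mathsf T})$. So (10) holds. Normalizing $\gamma$ preserves (10), the form of (8), and the condition $\gamma\notin\mathcal H$. We may now apply Lemma 8.

4. In case (b) of Lemma 8, equations (5) and (8) give
$$
G^{-1}x_iu_i^{\mathsf T}+G^{-1}\Gamma[u_i]=u_i\tilde x_i^{\mathsf T},
$$
contrary to Lemma 9(d). In case (a), write $S=sI$ and $G=gI$. Then
$$
\tfrac12(s^2-s)\,x_iu_i^{\mathsf T}+\Gamma[u_i]=u_i\big(g\tilde x_i-\tfrac12(s^2+s)x_i\big)^{\mathsf T}.
$$
Lemma 9(d) gives $s=1$, and (E) then gives $\Gamma[u]=ux_0^{\mathsf T}$ for some $x_0$. Hence $\gamma\in\mathcal H$, a contradiction.

5. In case (c), put $\theta_i=u_i\cdot x_i-(u_i\cdot e)(x_i\cdot e)$ and $Bu=E_{s,e}^{-1}\Gamma[u]e$. Multiply the second equation of (8) by $E_{s,e}^{-1}$ on the left and by $e$ on the right. By (6),
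$$
Bu_i+\frac{s^2-1}{2s^2}\,\theta_i\,e\in\mathbb Ru_i. \tag{12}
$$
The quadratic form $\det[Bu,u,e]$ therefore vanishes at all seven $u_i$, and so vanishes identically by Lemma 9(a). In coordinates with $e=e_3$ this says $(Bu)_1u_2=(Bu)_2u_1$. It follows that $Bu=\alpha u+(\beta\cdot u)e$ for some $\alpha$ and $\beta$.

   At least six of the $u_i$ are not parallel to $e$. For these, (12) gives $\theta_i=-2s^2(s^2-1)^{-1}\beta\cdot u_i$. This contradicts Lemma 9(e), and generic rigidity follows.

6. Let $m\ge7$. If the first seven sensors form a regular and rigid array and all $u_i\ne0$, then the whole array is regular and rigid. So Lemma 7 applies to a generic $A\in\mathcal C_m$. Consider the data $(A,\mathbf j)$ for which $A$ is not regular and rigid, or the fiber of $\mathcal Y$ is not a single orbit. They form a semialgebraic set, which has measure zero by Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial. This proves (i).

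7. For (ii), use $A_I$. By (11), $p[X_k]=8\nu_k$ and $q[X_k]=0$. Since the $u_{kl}$ span $\mathbb R^3$, the array is feasible. As it has six sensors, (3) is equivalent to (2). With the convention $y_{lk}=-y_{kl}$, the value of $\omega'$ in (3) is determined by
$$
8\,\nu_k\cdot\omega'=\sum_{l\ne k}y_{kl},
$$
and so does not depend on $\omega$. For any smooth $y$ and any $\omega[0]$, we can integrate to obtain $\omega$ and then read $a$ from (3). If $m<6$, pad the record with zeros and afterwards discard the extra sensors. Equivalence preserves $|\omega[0]|$, so no pair is identifiable. ∎

### 3.3. Proof of Theorem 3

Denote the positions of the triads by $x^1,\dots,x^k$. In Steps 1 and 2 we assume that they are not collinear. After relabeling, $d=x^2-x^1$ and $d'=x^3-x^1$ are independent.

1. We show that $A$ is regular. The span of the $z_i$ contains $(u,u(x^1)^{\mathsf T})$, $(0,ud^{\mathsf T})$ and $(0,ud'^{\mathsf T})$ for every $u$. The vectors $d\times u$ and $d'\times u$ span $\mathbb R^3$, so $A$ is feasible. Let $\Pi$ be the orthogonal projection onto the span of $d$ and $d'$. Then $(0,\Pi)=\sum c_iz_i$ for some $c$. Here $p[\Pi]=0$, and $q[\Pi]=\Pi-2I$ is invertible.

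2. We show that $A$ is rigid in $\mathcal T_k$. Suppose that (8) holds with $\tilde A\in\mathcal T_k$ and $\gamma$ normalized. By linearity within each triad,
$$
Gu\,(\tilde x^\ell)^{\mathsf T}=\Phi_S[u(x^\ell)^{\mathsf T}]+\Gamma[u]\quad\text{for all }u\text{ and }\ell. \tag{13}
$$
Subtracting gives $\Phi_S[ud^{\mathsf T}]=Gu\,\tilde d^{\mathsf T}$ for all $u$, and likewise for $d'$. Apply Lemma 8 to any seven vectors in general position, once with all $w_i=d$ and once with all $w_i=d'$.

   In case (c), both $d$ and $d'$ would be parallel to the axis $e$ of $S$. In case (b), $du^{\mathsf T}=Gu\,\tilde d^{\mathsf T}$ would give $Gu\parallel d$ for all $u$. Both are impossible, so $S=sI$ and $G$ is scalar. Taking $u\nparallel d$ and using (5) gives $s=1$. Then (13) gives $\Gamma[u]=ux_0^{\mathsf T}$ for some $x_0$, so $\gamma\in\mathcal H$. Lemma 7 now proves the first assertion.

3. If the positions are collinear, choose the frame so that they lie on $\mathbb Re_3$. In components,
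$$
(W'+W^2)e_3=\big(\omega_2'+\omega_1\omega_3,\;-\omega_1'+\omega_2\omega_3,\;-\omega_1^2-\omega_2^2\big).
$$
Replacing $\omega$ by $(2\omega_1,2\omega_2,\omega_3)$ multiplies this vector by $E=\mathrm{diag}[2,2,4]$. The record is unchanged if we also replace $a$ by $Ea$ and $u_i$ by $E^{-1}u_i$. The new pair is not equivalent to the old one, because $E^{-1}$ is not a multiple of a rotation. ∎

### 3.4. Proof of Theorem 4

The preceding proofs and the argument of Step 6 in §3.2 show that, for generic $(A,\mathbf j)$, the array is regular and rigid and the fiber of $\mathcal Y$ is one orbit. We also require the derivative $d\mathcal Y$ to have its maximal rank at $(A,\mathbf j)$, which is a generic condition. The record map $y:\mathcal B\to L^2$ is a continuous polynomial map, since $H^1\subset L^\infty$. Let $dy$ be its derivative at $\xi$.

1. By the constant rank theorem, $\ker d\mathcal Y$ is the tangent space to the fiber, so it has dimension at most ten. The $u_i$ span $\mathbb R^3$, so by (4) the tangent space $U$ to the orbit $\mathcal EA\subset\mathcal C$ has dimension ten. Hence $\ker d\mathcal Y$ projects isomorphically onto $U$. Let
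$$
\mathcal B_0=\{\delta=(\delta A,\delta a,\delta\omega)\in\mathcal B:\ \delta A\perp U\}.
$$

2. Linearizing (2) and applying $L$ gives
$$
(\delta a,\delta\omega')=L\,\big((dy\,\delta)_i-2\omega^{\mathsf T}q_i\,\delta\omega-\partial_Ay_i\,\delta A\big)_{i=1}^m. \tag{14}
$$
Suppose that $\delta\in\mathcal B_0$ and $dy\,\delta=0$. Then $\delta\omega$ solves a linear differential equation with smooth coefficients, so $\delta a$ and $\delta\omega$ are smooth. Their jets, together with $\delta A$, lie in $\ker d\mathcal Y$. Step 1 gives $\delta A=0$ and $\delta\omega[\tau_1]=0$, and then (14) gives $\delta=0$.

3. Equation (14) also gives
$$
\|\delta\|\le C_0\big(\|dy\,\delta\|_{L^2}+|\delta A|+\|\delta\omega\|_{L^2}\big).
$$
If unit vectors $\delta_n\in\mathcal B_0$ had $dy\,\delta_n\to0$, this estimate and the compactness of $H^1\subset L^2$ would give a Cauchy subsequence. Its limit would contradict Step 2. So $dy$ is bounded below on $\mathcal B_0$, and
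$$
\|\delta\|\le C_1\|y[\xi+\delta]-y[\xi]\|_{L^2}\quad\text{for all small }\delta\in\mathcal B_0.
$$
Apply the inverse function theorem to $(h,\delta A)\mapsto h(A+\delta A)$ on $\mathcal E\times U^\perp$. It shows that every pair near $\xi$ is equivalent to $\xi+\delta$ for some small $\delta\in\mathcal B_0$. The claimed estimate therefore holds in a neighborhood of $\xi$.

4. Suppose that pairs $\xi_n$ satisfy the a priori bounds but violate the estimate with $C=n$. Put $\varepsilon_n=\|y[\xi_n]-y[\xi]\|_{L^2}$. The matrix $L$ is continuous on $K$, so (3) gives
$$
n\varepsilon_n<\|\xi_n-\xi\|\le C_2(1+\varepsilon_n).
$$
Hence $\varepsilon_n\to0$ and the $\xi_n$ are bounded. Along a subsequence, the arrays converge in $K$ and the angular velocities converge uniformly. By (3), that subsequence converges in $\mathcal B$.

   The limit $\tilde\xi$ has the record $y[\xi]$, and it is smooth by (3). By identifiability, $h\tilde\xi=\xi$ for some $h\in\mathcal E$. Then $h\xi_n\to\xi$, which contradicts Step 3 for large $n$. ∎

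## 4. Examples

**Example 1.** The punctuated rotation experiment of [1] uses triads at $(-0.08,-0.01,0.04)$, $(0.04,-0.06,0.01)$, $(0.02,0.08,-0.05)$ and $(0.02,0.03,0.11)$. These points are not collinear. By Theorem 3, the record of one generic motion determines their positions, axes, gains and biases up to (4). The axes within a triad need not be assumed orthogonal.

**Example 2.** Some restriction on the motion is necessary. If $\omega$ is always parallel to a fixed vector $n$, then $(W'+W^2)n=0$. Each sensor can then be moved along $n$ without changing the record. Fixed-axis rotations, such as those imposed in [1], therefore cannot calibrate an array.

**Example 3.** Some restriction on the array is also necessary. Add to $A_I$ an exact copy of one of its sensors. The result is a feasible array of seven sensors. By Step 7 of §3.2, its record never determines $|\omega[0]|$.

## 5. An application in measuring angular speed

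The angular speed is invariant under (4), so it can be recovered with no external reference for length, direction or gain.

**Corollary 10.** *In the setting of Theorem 4, suppose that $A\in K$ and $\|\omega\|_\infty\le R$. Let the measured signal $y^\varepsilon$ satisfy $\|y^\varepsilon-y[\xi]\|_{L^2}\le\varepsilon$. Let $\tilde\xi$ be any pair that obeys the same a priori bounds and satisfies $\|y^\varepsilon-y[\tilde\xi]\|_{L^2}\le\varepsilon$. Then*

$$
\max_{0\le\tau\le T}\big|\,|\tilde\omega[\tau]|-|\omega[\tau]|\,\big|\le C'\varepsilon,
$$

*where $C'$ does not depend on $\varepsilon$, $y^\varepsilon$ or $\tilde\xi$.*

**Proof.** The two records differ by at most $2\varepsilon$. Apply Theorem 4, the identity $|\omega^\star|=|\tilde\omega|$, and the embedding $H^1\subset L^\infty$. ∎

Such a fit always exists, since the true pair is one. Although the uniqueness proof uses three derivatives of the record, the corollary requires no control of the derivatives of the noise.

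## 6. Concluding remarks

1. The ambiguities in (4) cannot be removed using the record. One known gain or one known nonzero distance fixes $|\lambda|$. The sign of $\lambda$ distinguishes an array from its mirror image. The matrix $W^2$ alone cannot distinguish $\omega$ from $-\omega$, but for an identifiable pair $\omega$ is determined up to one constant rotation.

2. The constant in Theorem 4 depends on the pair, the time interval and the a priori bounds. We make no claim that is uniform over all motions or over unbounded time. The exceptional motions are not described explicitly here.

3. The results concern synchronized, continuous-time records. They show that every admissible close fit to the data is accurate, but they do not provide an efficient method for finding such a fit.

## Appendix A. Proofs of supporting results

### A.1. Proof of Lemma 6

Let $\mathsf D=\sum_r(a_{r+1}\cdot\partial_{a_r}+\omega_{r+1}\cdot\partial_{\omega_r})$ be the total time derivative. Let $\pi:\mathbb R^{27}\to\mathbb R^{21}$ delete $(a_3,\omega_4)$. The map $Z=(y,\mathsf Dy,\mathsf D^2y)$ is defined on $\mathbb R^{21}$. Write $\tilde Z$ for the corresponding map of $\tilde A$.

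1. We show that $Z$ is an immersion on a dense open set. Put $(g,v)=L(y-b)$. By (3), $(a_0,\omega_1)$ equals $(g,v)$ minus a quadratic function of $\omega_0$. Hence $\omega_0$ and $\mathsf D^r(g,v)$, for $r=0,1,2$, are global coordinates on $\mathbb R^{21}$. All of them except $\omega_0$ are affine functions of $Z$.

   Take $c$ as in the definition of regularity and put $Q=\sum c_iq_i$. The function $\chi=c\cdot(y-b)=\omega_0^{\mathsf T}Q\omega_0$ is affine in $Z$, and so are $\mathsf D\chi$ and $\mathsf D^2\chi$. In the new coordinates, their gradients with respect to $\omega_0$ have the form
$$
2Q\omega_0,\qquad 2Qv+f_1[\omega_0],\qquad 2Q\,\mathsf Dv+f_2[\omega_0,v].
$$
Since $Q$ is invertible, we can choose $\omega_0$, $v$ and $\mathsf Dv$ in turn to make these independent. So the polynomial map $Z$ has rank 21 at some point, and hence on a dense open set.

2. Shrink the domain of $j\mapsto\tilde j$ to a box on which $Z\circ\pi$ has rank 21. Put $\psi[j]=\pi\tilde j$, so that $\tilde Z\circ\psi=Z\circ\pi$. Comparing ranks shows that $d\tilde Z$ is injective at $\psi[j]$, and that $d\psi$ is surjective with kernel $\ker\pi$. In particular, $\psi$ does not depend on $(a_3,\omega_4)$. Injectivity of $d\tilde Z$ in the variables $(\tilde a_2,\tilde\omega_3)$ means that $\tilde A$ is feasible.

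3. Applying $\mathsf D$ to $\tilde Z\circ\psi=Z\circ\pi$ and using $Y[\tilde A,\tilde j]=Y[A,j]$ gives
$$
d\tilde Z\,(\mathsf D\psi)=(\mathsf Dy,\mathsf D^2y,\mathsf D^3y)=d\tilde Z\,(\tilde a_1,\tilde a_2,\tilde a_3,\tilde\omega_1,\dots,\tilde\omega_4).
$$
Let $\phi$ be the component $\tilde\omega_0$ of $\psi$. Injectivity gives $\mathsf D\phi=\tilde\omega_1$. By (3) for $\tilde A$,
$$
\mathsf D\phi=\tilde L_2\,\big(y_i-\tilde b_i-\phi^{\mathsf T}\tilde q_i\phi\big)_{i=1}^m, \tag{15}
$$
where $\tilde L_2$ consists of the last three rows of $\tilde L$.

4. Suppose that $\phi$ depends only on $a_0,\dots,a_r$ and $\omega_0,\dots,\omega_{r+1}$, where $r\ge0$. Then so does the right side of (15). The left side is affine in $(a_{r+1},\omega_{r+2})$, with coefficients $\partial\phi/\partial(a_r,\omega_{r+1})$. These coefficients must vanish. Taking $r=2,1,0$ in turn shows that $\phi$ depends only on $\omega_0$.

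   Differentiating (15) in $\omega_1$ now shows that $\partial\phi/\partial\omega_0$ is a constant matrix $B$. Thus $\tilde\omega_0=B\omega_0+\omega_*$ for a constant $\omega_*$, and $\tilde\omega_1=B\omega_1$. The matrix $B$ is invertible because $d\psi$ is surjective.

5. Now let $c$ be any vector with $\sum c_i\tilde u_i=0$. In the identity $\sum c_iy_i=\sum c_i\tilde y_i$, the term containing $\tilde a_0$ drops out. What remains is a polynomial identity in $(a_0,\omega_0,\omega_1)$. Its coefficients give
$$
\begin{gathered}
\sum c_iu_i=0,\qquad \sum c_i(p_i-B^{\mathsf T}\tilde p_i)=0,\qquad \sum c_i(q_i-B^{\mathsf T}\tilde q_iB)=0,\\
\Big(\sum c_i\tilde q_i\Big)\omega_*=0,\qquad \sum c_i(b_i-\tilde b_i-\omega_*^{\mathsf T}\tilde q_i\omega_*)=0.
\end{gathered}
$$
Both $(u_i)$ and $(\tilde u_i)$ span $\mathbb R^3$. The first equation therefore shows that they satisfy the same linear relations, so $\tilde u_i=Gu_i$ with $G$ invertible. In particular, the vector $c$ of Step 1 is allowed here. For it, $\sum c_i\tilde q_i$ is invertible by the third equation, so $\omega_*=0$ by the fourth.

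   Put $S=B^{-\mathsf T}$. Every linear relation among the $u_i$ is then satisfied by the matrices $\tilde u_i\tilde x_i^{\mathsf T}-\Phi_S[u_ix_i^{\mathsf T}]$ and by the numbers $\tilde b_i-b_i$. These are therefore linear functions of $u_i$, which defines $\Gamma$ and $\beta$. ∎

### A.2. Proof of Lemma 7

1. For $\tilde A\in\mathcal C$, let $J[\tilde A]$ be the set of jets $j$ such that $Y[A,j]=Y[\tilde A,\tilde j]$ for some $\tilde j$. If this set has nonempty interior, we can choose $\tilde j$ smoothly on an open set and apply Lemma 6. Rigidity gives $\gamma\in\mathcal H$. Since all $u_i\ne0$, it follows that $\tilde A\in\mathcal EA$. Hence $\dim J[\tilde A]\le26$ whenever $\tilde A\notin\mathcal EA$.

2. Consider the semialgebraic set of $(\tilde A,\mathbf j)$ with $\tilde A\in\mathcal C\setminus\mathcal EA$ and all $j_r\in J[\tilde A]$. Its dimension is at most $7m+26N<27N$. So a generic $\mathbf j$ lies outside its projection.

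3. Let $J_0$ be the set of $j$ such that $Y[A,j]=Y[A,\tilde j]$ for some $\tilde j\ne j$. By (3), a jet is determined by $Y$ and $\omega_0$, so such a $\tilde j$ has $\tilde\omega_0\ne\omega_0$. Suppose that $J_0$ has nonempty interior. Lemma 6 with $\tilde A=A$ then gives $p_i=Sp_i+p[\Gamma[u_i]]$ for all $i$. Feasibility forces $S=I$, and hence $\tilde\omega_0=\omega_0$ on an open set, a contradiction. So a generic $\mathbf j$ has no component in $J_0$.

4. Let $\mathbf j$ satisfy the conclusions of Steps 2 and 3. By Step 2, any point of the fiber through $(A,\mathbf j)$ can be moved by $\mathcal E$ to a point $(A,\mathbf j')$. By Step 3, $\mathbf j'=\mathbf j$. So the fiber is one orbit.

5. Suppose that the fiber is one orbit, and let $\tilde\xi$ have the same record as a pair $\xi$ with data $(A,\mathbf j)$. After applying an element of $\mathcal E$, we have $\tilde A=A$ and $\tilde\omega[\tau_1]=\omega[\tau_1]$. Uniqueness for the differential equation in (3) gives $\tilde\omega=\omega$ on $[0,T]$, and then (3) gives $\tilde a=a$. ∎

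### A.3. Proof of Lemma 8

In Steps 1 and 2 we drop the index $i$, and write $p=w\times u$ and $q=q[uw^{\mathsf T}]$. The rank-one matrix $Gu\,\tilde w^{\mathsf T}$ has coordinates $Sp$ and $SqS$.

1. Suppose that $p\ne0$. By (1), $qp=-(u\cdot w)p$, and the eigenvalues of $q$ on $p^\perp$ are $\frac12(-u\cdot w\pm|u||w|)$. So the restriction of $q$ to $p^\perp$ has determinant $-\frac14|p|^2$, and its trace equals the eigenvalue belonging to $p$. The same facts hold for $Sp$ and $SqS$.

   In particular, $qS^2p\in\mathbb Rp$. Since $q$ preserves $p^\perp$ and is invertible there, $S^2p\in\mathbb Rp$. As $S$ is definite, $p$ is an eigenvector of $S$. Choose a right-handed orthonormal basis with third vector parallel to $p$ in which $S=\pm\mathrm{diag}[s_1,s_2,s_3]$, with all $s_j>0$. Comparing the determinant and trace relations for the two matrices gives
$$
s_1s_2=s_3,\qquad (s_1^2-s_3^2)\,q_{11}+(s_2^2-s_3^2)\,q_{22}=0. \tag{16}
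$$
In this basis the third components of $u$ and $w$ vanish, and $q_{11}$ is minus the product of their second components.

2. Suppose that $p=0$. Then $q$ is a nonzero multiple of the orthogonal projection $\Pi$ onto $u^\perp$. Likewise, $SqS$ is a multiple of an orthogonal projection. So $S\Pi S$ has two equal nonzero eigenvalues, and hence so does $\Pi S^2\Pi$. By interlacing, their common value is the middle eigenvalue $\mu$ of $S^2$. Thus the quadratic form of $S^2-\mu I$ vanishes on $u^\perp$.

3. Let $S=sI$ with $s\ne-1$. If some $w_i\times u_i\ne0$, then (16) gives $s=1$. Otherwise $\Phi_S[u_iw_i^{\mathsf T}]=s^2u_iw_i^{\mathsf T}$ for all $i$. In either case (10) gives $Gu_i\parallel u_i$ for all $i$, so $G$ is scalar by (E). A scalar $S$ therefore leads to (a) or (b).

4. Let $S$ be non-scalar. A nonzero quadratic form vanishes on at most two planes. By Step 2, at least five of the vectors $w_i\times u_i$ are therefore nonzero. A line is perpendicular to at most two of the $u_i$, so these vectors lie on at least three distinct eigenlines of $S$.

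   If $S$ had distinct eigenvalues, (16) would give $s_1s_2=s_3$, $s_2s_3=s_1$ and $s_3s_1=s_2$. This forces $s_1=s_2=s_3=1$, a contradiction. So $\pm S$ has a double eigenvalue $s>0$ and a simple eigenvalue $t>0$, the latter with unit eigenvector $e$. One of the three eigenlines is perpendicular to $e$, and (16) gives $ts=s$. Hence $t=1$, $s\ne1$ and $S=\pm S_{s,e}$.

5. No nonzero $w_i\times u_i$ is parallel to $e$, since (16) would then give $s^2=1$. If $w_i\times u_i$ is nonzero and perpendicular to $e$, take $e$ as the first basis vector in Step 1. Then (16) gives $q_{11}=0$, so $u_i\parallel e$ or $w_i\parallel e$. If $w_i\times u_i=0$, Step 2 gives $u_i\parallel e$.

   At most one $u_i$ is parallel to $e$, so $w_i\parallel e$ for at least six indices. If $S=-S_{s,e}$, then (5), (6) and (10) give $Gu_i\parallel e$ for these indices, which is impossible. So $S=S_{s,e}$, and (6) gives $Gu_i\parallel E_{s,e}u_i$ for these indices. By (E), $G$ is a multiple of $E_{s,e}$. This is case (c). ∎

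### A.4. Proof of Lemma 9

Property (a) is standard. For (e), fix the $u_i$, the six indices, $e$ and $\beta$. The equations are then six independent affine conditions on $(x_i)\in\mathbb R^{21}$. Since $(e,\beta)$ has five parameters, the positions that violate (e) form a set of dimension at most 20.

For the remaining properties we use the arrays $A_\Delta$. The vectors $u_{12},u_{23},u_{34},u_{41}$ are twice $(0,1,-1)$, $(1,1,0)$, $(0,1,1)$, $(-1,1,0)$. They are in general position, so (E) applies to them. Let $A^+$ be $A_I$ together with a seventh sensor $(u_{12},\,x_{12}+d)$, where $d$ is neither parallel nor perpendicular to $u_{12}$.

**Property (b).** Let $c$ be the vector of signed $6\times6$ minors of the matrix with rows $(u_i,p_i)$. Then $\sum c_i(u_i,p_i)=0$. It suffices to show that the polynomial $\det\sum c_iq_i$ is nonzero at $A^+$.

The array $A^+$ is feasible, by (11), so $c$ spans its relations. Subtracting sensor $12$ from the seventh sensor gives $(0,u_{12}d^{\mathsf T})$. By (11), we can cancel its $p$ component using the points $(0,4\widehat\nu_k)$, which have $q=0$. Hence $\sum c_iq_i$ is a nonzero multiple of $q[u_{12}d^{\mathsf T}]$. By Step 1 of §A.3, this matrix has determinant $\frac14(u_{12}\cdot d)\,|u_{12}\times d|^2\ne0$.

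**Property (d).** The equations are linear and homogeneous in $(F,\Gamma,v_1,\dots,v_7)$, with coefficients polynomial in the array. They always have the three-dimensional space of solutions $F=0$, $\Gamma[u]=uv^{\mathsf T}$, $v_i=v$. It suffices to show that there are no others at $A^+$.

The equation for sensor $kl$ remains valid when $k$ and $l$ are exchanged, with $v_{lk}=v_{kl}$. Sum it over $l\ne k$ and multiply on the left by $\nu_k^{\mathsf T}$. By (11), this gives $\nu_k^{\mathsf T}FX_k^{\mathsf T}=0$, that is, $\nu_k\times F^{\mathsf T}\nu_k=0$. So $F=fI$ by (E).

Subtracting the equation for sensor $12$ from that for the seventh sensor gives $f\,d\,u_{12}^{\mathsf T}=u_{12}(v_7-v_{12})^{\mathsf T}$. Hence $f=0$, and (E) shows that $\Gamma$ and the $v_i$ have the stated form.

**Property (c).** We must show that a generic array of six sensors has no nonzero stress. By (7), a functional vanishing on $T_{z_i}\mathcal V$ has the form
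$$
\sigma_i[u,M]=\langle\Sigma_i,M\rangle-u\cdot\Sigma_ix_i,\qquad \Sigma_i^{\mathsf T}u_i=0.
$$
Let $\rho_S$ be the derivative of $\Phi_{I+tS}$ at $t=0$. Varying $\Gamma$, $G$ and $S$ in turn, a stress is a solution of

$$
\Sigma_i^{\mathsf T}u_i=0,\qquad \sum_i\Sigma_i\otimes u_i=0,\qquad \sum_i\Sigma_ix_iu_i^{\mathsf T}=0,\qquad \sum_i\langle\Sigma_i,\rho_S[u_ix_i^{\mathsf T}]\rangle=0\ \text{ for all }S. \tag{17}
$$

This is a homogeneous linear system with polynomial coefficients. It suffices to show that it has only the zero solution at $A_\Delta$ with $\Delta=\mathrm{diag}[1,2,3]$.

1. The first two conditions in (17) act on each column separately. For one column they say $f_i\perp u_i$ and $\sum f_iu_i^{\mathsf T}=0$. The tuples with $f_i\perp u_i$ form a twelve-dimensional space. A matrix is orthogonal to all the corresponding sums $\sum f_iu_i^{\mathsf T}$ exactly when every $u_i$ is an eigenvector of it, that is, when it is scalar. So the solutions for one column form a space of dimension $12-8=4$.

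   By (11), the tuples $f_{kl}=t_k\nu_k-t_l\nu_l$ form a four-dimensional space of solutions. Consequently
$$
\Sigma_{kl}=\nu_k\zeta_k^{\mathsf T}-\nu_l\zeta_l^{\mathsf T}\quad\text{for some }\zeta_1,\dots,\zeta_4\in\mathbb R^3.
$$

2. The third condition becomes $\sum_k\nu_k(X_k\zeta_k)^{\mathsf T}=0$. The only relation among the $\nu_k$ is $\sum\nu_k=0$, so the four vectors $X_k\zeta_k$ are equal. Since $X_k\zeta_k\perp\nu_k$ for each $k$, they vanish. Thus $\zeta_k$ is a multiple of $\Delta^{-1}\nu_k$. With $R_k=\mathrm{diag}[\nu_k]\in SO(3)$, we can write
$$
\zeta_k=t_kR_k\kappa,\qquad X_k=4R_kMR_k,\qquad
\kappa=\begin{pmatrix}6\\3\\2\end{pmatrix},\qquad
M=\widehat\nu_1\Delta=\begin{pmatrix}0&-2&3\\1&0&-3\\-1&2&0\end{pmatrix}.
$$

3. By (5), the fourth condition becomes
$$
\sum_kt_k\,\varphi[R_kSR_k]=0,\qquad\text{where }\varphi[S]=\nu_1^{\mathsf T}\rho_S[M]\,\kappa.
$$
For symmetric $S$ we have $\widehat{Sp}=\mathrm{Tr}[S]\,\widehat p-S\widehat p-\widehat pS$. Since $M$ is traceless, this and (1) give
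$$
\rho_S[M]=SM^{\mathsf T}+M^{\mathsf T}S+\tfrac12\mathrm{Tr}[S]\,(M-M^{\mathsf T})-\mathrm{Tr}[SM]\,I.
$$
Using $M\kappa=0$, $M^{\mathsf T}\kappa=(1,-8,9)$, $M\nu_1=(1,-2,1)$ and $\nu_1\cdot\kappa=11$, we obtain
$$
\varphi[S]=6S_{11}-15S_{22}+10S_{33}-5S_{12}-4S_{13}+11S_{23}.
$$

4. Taking $S=I$ gives $\sum t_k=0$. The three off-diagonal coefficients of $\varphi$ are nonzero, and the product of any two entries of $\nu_k$ is the third. Taking $S$ with a single symmetric pair of off-diagonal entries therefore gives the three components of $\sum t_k\nu_k=0$. So the $t_k$ are equal and sum to zero. They all vanish, and the stress is zero. ∎

## References

[1] Y. Wan, B. E. Grossman-Ponemon, H. Kesari, Approximating a matrix as the square of a skew-symmetric matrix, with application to estimating angular velocity from acceleration data, arXiv:2504.11590 (2025).

[2] Y. Wan, A. L. Fawzi, H. Kesari, Determining rigid body motion from accelerometer data through the square-root of a negative semi-definite tensor, with applications in mild traumatic brain injury, *Comput. Methods Appl. Mech. Engrg.* 390 (2022).

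[3] J.-H. Chen, S.-C. Lee, D. B. DeBra, Gyroscope free strapdown inertial measurement unit by six linear accelerometers, *J. Guid. Control Dyn.* 17 (1994).

[4] C.-W. Tan, K. Mostov, P. Varaiya, Feasibility of a gyroscope-free inertial navigation system for tracking rigid body motion, Report UCB-ITS-PRR-2000-9 (2000).

[5] J. Genin et al., Accelerometer placement for angular velocity determination, *J. Dyn. Syst. Meas. Control* 119 (1997) 474–477.

[6] B. Zappa, G. Legnani, A. J. van den Bogert, R. Adamini, On the number and placement of accelerometers for angular velocity and acceleration determination, *J. Dyn. Syst. Meas. Control* 123 (2001) 552–554.

[7] I. Skog, J.-O. Nilsson, P. Händel, A. Nehorai, Inertial sensor arrays, maximum likelihood, and Cramér–Rao bound, *IEEE Trans. Signal Process.* 64 (2016); arXiv:1509.06494.

[8] P. Schopp, H. Graf, W. Burgard, Y. Manoli, Self-calibration of accelerometer arrays, *IEEE Trans. Instrum. Meas.* 65 (2016).

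[9] H. Carlsson, I. Skog, J. Jaldén, Self-calibration of inertial sensor arrays, *IEEE Sensors J.* 21 (2021).

[10] J. Lee, D. Hanley, T. Bretl, Extrinsic calibration of multiple inertial sensors from arbitrary trajectories, arXiv:2205.14724 (2022).

[11] S. Vajda, K. R. Godfrey, H. Rabitz, Similarity transformation approach to identifiability analysis of nonlinear compartmental models, *Math. Biosci.* 93 (1989).

[12] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002).

[13] R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005) 549–563.

[14] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
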